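# Sharp Decay-Rate Limits for PI Multiplier Dynamics Beyond the Tangent Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast proportional–integral multiplier feedback can converge to a constrained minimizer. Projected gradient flow decays at the smallest tangent curvature $\tau_1$, and the existing exact gain analysis of Fischer–Burmeister multiplier dynamics covers only rates below $\tau_1$. Finite gains can exceed this rate, and we determine by how much. For any number $m$ of active constraints, any tangent spectrum, and any lower bound on the Lagrangian Hessian, we find the largest possible local decay rate. For convex programs, the sharp speedup factor is $2m+1$. For nonconvex programs, the rate can have order $\tau_1^{1/(2m+1)}$. For a given problem, we obtain all accelerating gains when one constraint is active, and square-root acceleration of a nearly flat direction for every $m$.

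## I. Introduction

Multiplier feedback turns constrained optimization into a control problem: Lagrangian descent is the plant, and the multipliers are its inputs [2]. The feedback gains then set the convergence rate. This raises the question of which rates can be reached by tuning and which are excluded by the optimization problem itself.

Consider $\min_{x\in\mathbb R^n}f(x)$ subject to $g(x)\le0$, with $C^2$ data and Lagrangian $L(x,\mu):=f(x)+\mu^\top g(x)$. Liu and Hu [1] apply proportional–integral (PI) feedback to the Fischer–Burmeister (FB) residual $\Phi_j:=\sqrt{\mu_j^2+g_j(x)^2}-\mu_j+g_j(x)$. Their FB-PI dynamics are
$$
\dot x=-\nabla_xL(x,\mu),\qquad \dot\mu=K_p\frac{\mathrm d}{\mathrm dt}\Phi+K_i\Phi, \tag{1}
$$
with diagonal gains $K_p\succeq0$ and $K_i\succ0$.

At a regular Karush–Kuhn–Tucker (KKT) pair, let $\tau_1$ be the smallest eigenvalue of the Lagrangian Hessian restricted to the constraint tangent space. This is the local rate of projected gradient flow. It also bounds the limiting rate of (1) at large integral gains [1, Sec. III-D], and the prescribed-rate result [1, Thm. 3] assumes a target below it. The multipliers exert no direct force in tangent directions, so $\tau_1$ may appear to be a barrier. It is not, and we ask what the true limit is. We obtain three results.

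1) Given the number $m$ of active constraints, the tangent spectrum, and a lower bound on the Hessian, we determine the maximum decay rate over all problems and gains. One formula covers strongly convex, convex, and nonconvex programs. Pure integral feedback on a bound-constrained quadratic program attains it.

2) For a given problem with one active constraint, we characterize all gains that achieve a rate above $\tau_1$. The admissible integral gains form a bounded window. With one tangent variable and small enough normal curvature, the optimal rate is $\tau_1+(\tau_1b^2)^{1/3}$, where $b$ is the tangent–normal coupling.

3) For any $m$, suppose one tangent direction is nearly flat and is coupled to the normal space. We give bounded diagonal gains with rate of order $\sqrt{\tau_1}$. No gains improve this order if the Hessian is positive definite on the orthogonal complement of that direction.

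### A. Related Work

1. *Multiplier Feedback and Decay Rates.* Lyapunov and contraction methods give guaranteed rates for primal–dual, PI, and PID multiplier dynamics [2]–[4]. Oscillator descriptions appear in [5], [6], with explicit rates in [6] when the Hessian is a multiple of the identity. The closest work is [1]. It gives exact gain thresholds for one active constraint and rates below $\tau_1$, together with large-gain expansions for several constraints. Our single-constraint proof uses its root-crossing method and threshold functions. To our knowledge, the sharp limit above $\tau_1$ has not been determined before.

2. *Saddle-Point Spectra and Abscissa Optimization.* Real eigenvalues of nonsymmetric saddle-point matrices are studied in [7], and variational principles for Hermitian pencils in [8]. Part 1) of Proposition 1 is a statement of this known type; we include a short proof. Optimal decay at a multiple eigenvalue is a familiar phenomenon [9], in particular for damped oscillators [10]. For $n=2$ and $m=1$, gain optimization without sign restrictions is an instance of the polynomial problem solved in [11]. Our extremal construction adapts symmetric factorization of matrix polynomials [12]. It uses the equal-diagonal cases of Horn's theorems [13], one of which is the geometric mean decomposition [14].

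## II. Active Linearization and Basic Properties

This section reduces the rate question to a matrix problem and identifies when $\tau_1$ can be exceeded.

### A. Tangent and Normal Coordinates

Fix a strictly complementary KKT pair with Lagrangian Hessian $H$. Let the active Jacobian $J\in\mathbb R^{m\times n}$ have full row rank, with $m\ge1$ and $d:=n-m\ge1$. Let $U$ and $N$ be orthonormal bases of $\ker J$ and its orthogonal complement. From now on, $K_p$ and $K_i$ denote the active gain blocks. Set $R:=JN$ and
$$
T:=U^\top HU,\quad B:=U^\top HN,\quad A:=N^\top HN,\quad E:=A+R^\top K_pR,\quad Q:=R^\top K_iR.
$$
Assume $T\succ0$, with eigenvalues $\tau_1\le\dots\le\tau_d$. Put $\tau_j:=+\infty$ for $j>d$.

By [1, Eq. (7)], the linearization of (1) is block triangular. Its inactive eigenvalues are $-k_{i,j}/(1+k_{p,j})$, which can be assigned any negative values. Its active block is $-M$, where
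$$
M:=\begin{bmatrix}H_e&J^\top\\-K_iJ&0\end{bmatrix},\qquad H_e:=H+J^\top K_pJ. \tag{2}
$$
We study the decay margin
$$
\gamma:=\min_{\lambda\in\operatorname{spec}M}\operatorname{Re}\lambda .
$$
When $\gamma>0$ and the inactive channels are at least as fast, $\gamma$ is the supremum of the local exponential rates of (1). The same matrix governs augmented-Lagrangian PI feedback under matched gains [1, App. B.6] and, for $K_p=0$, the standard primal–dual flow. Our results therefore apply to those systems as well.

Define
$$
\Sigma(s):=sI+E-B^\top(sI+T)^{-1}B,\qquad F(s):=Q+s\Sigma(s).
$$
Two Schur complements give the characteristic polynomial, of degree $d+2m$:
$$
p(s):=\det(sI+M)=s^m\det\!\big(sI+H_e+s^{-1}J^\top K_iJ\big)=\det(sI+T)\det F(s). \tag{3}
$$

### B. Real Modes and Acceleration

**Proposition 1 (Basic spectral properties).**

1) *Real modes.* For all gains, the spectrum of $M$ contains, counting multiplicity, $d$ real eigenvalues $\rho_1,\dots,\rho_d$ with
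$$
\tau_j\le\rho_j\le\tau_{j+m}. \tag{4}
$$

2) *Acceleration criterion.* Diagonal gains with $\gamma>\tau_1$ exist if and only if (iff) $B^\top u\ne0$ for every nonzero $u\in\ker(T-\tau_1I)$.

The proof is in Appendix A. Part 2) shows that generic problems admit some acceleration. Part 1) gives a first limit, $\gamma\le\tau_{m+1}$.

## III. Sharp Rate Limit with Multiple Active Constraints

This section determines the largest margin compatible with a tangent spectrum and a curvature bound $H\succeq\ell I$. The number $\ell<\tau_1$ may be positive, zero, or negative.

### A. Exact Limit

For $x>\max\{0,\ell\}$, define
$$
w(x):=-\frac1\ell\log\Big(1-\frac\ell x\Big),\qquad\text{with } w(x):=\frac1x\ \text{ if }\ell=0 .
$$
This function is positive and decreases strictly to $w(\infty):=0$. Consider the conditions
$$
r\le\tau_{m+1},\qquad \sum_{j=1}^d\big[w(\tau_j)-w(r)\big]_+\le2m\,w(r). \tag{5}
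$$
The rates $r\ge\tau_1$ that satisfy them form a compact interval $[\tau_1,\Gamma]$.

**Theorem 2 (Sharp rate limit).** Fix $m\ge1$, $0<\tau_1\le\dots\le\tau_d$, and $\ell<\tau_1$.

1) Every problem with $m$ active constraints, this tangent spectrum, and $H\succeq\ell I$ satisfies $\gamma\le\Gamma$ for all gains.

2) For every $r\in[\tau_1,\Gamma]$, this class contains a bound-constrained quadratic program for which $K_p=0$ and a diagonal $K_i\succ0$ give
$$
p(s)=(s+r)^{2m}\prod_{j=1}^d\big(s+\max\{\tau_j,r\}\big). \tag{6}
$$
In particular, $\gamma=\Gamma$ is attained at finite gains with a real spectrum.

The upper bound compares $p(-\ell)$ with $p(0)$, and uses (4) to remove the tangent modes that are already fast. Attainment follows from a factorized family of problems whose closed-loop and tangent spectra are both explicit; see Appendix B.

Condition (5) has a direct reading. Raising a tangent mode from $\tau_j$ to $r$ costs $w(\tau_j)/w(r)-1$ units. Each active constraint supplies two units, and at most $m$ modes can be raised.

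### B. Effect of Convexity and Implementation Costs

Keeping only the first summand in (5) gives
$$
\gamma\le\Gamma\le\Gamma_1:=
\begin{cases}
(2m+1)\,\tau_1,&\ell=0,\\[1mm]
\dfrac{\ell}{1-(1-\ell/\tau_1)^{1/(2m+1)}},&\ell\ne0.
\end{cases} \tag{7}
$$
Moreover, $\Gamma=\Gamma_1$ whenever $\tau_2\ge\Gamma_1$.

On a convex program, PI multiplier feedback is therefore at most $2m+1$ times faster than projected gradient flow, and this factor is attained. If $k\le m$ tangent modes share the curvature $\tau_1$ and the others are fast enough, the sharp factor is $1+2m/k$.

Negative curvature changes the order of the limit. For fixed $\ell<0$,
$$
\Gamma_1\sim\big(\tau_1|\ell|^{2m}\big)^{1/(2m+1)}\qquad\text{as }\tau_1\downarrow0 .
$$
The proof of the upper bound uses only $H_e\succeq\ell I$. Liu and Hu showed that an indefinite $H_e$ is compatible with stability [1, Thm. 2]. By (7), it is necessary for any speedup above $2m+1$.

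The acceleration survives explicit Euler discretization. Over the class in Theorem 2, all gains, and all steps $\alpha>0$, the smallest spectral radius is
$$
\min\operatorname{spr}(I-\alpha M)=\Big[\frac{\tau_d-\Gamma}{\tau_d+\Gamma}\Big]_+ .
$$
Indeed, Theorem 2 and (4) bound this radius below by $\max\{1-\alpha\Gamma,\ \alpha\tau_d-1\}$. The design (6) with $r=\Gamma$ attains the stated value at $\alpha=2/(\Gamma+\max\{\Gamma,\tau_d\})$.

There is a cost in the transient. If $M(x,\eta)=(Uu,0)$, then $x=UT^{-1}u$, so $\|M^{-1}\|\ge1/\tau_1$. Integrating an estimate $\|\exp(-tM)\|\le C_0\exp(-rt)$ over $t\ge0$ then gives $C_0\ge r/\tau_1$. The speedup thus concerns the asymptotic rate, and the prefactor is at least the speedup factor.

## IV. Gain Selection for a Given Problem

Theorem 2 maximizes over a class of problems. This section fixes the problem and varies only the gains.

### A. Exact Gain Windows for One Active Constraint

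Let $m=1$ and $\sigma:=\|J\|$. Write $b:=B$, $a:=A$, $e:=a+k_p\sigma^2$, $q:=k_i\sigma^2$, and $c:=T^{1/2}b$. If $b=0$ or $\tau_1=\tau_2$, Proposition 1 excludes acceleration. Following [1], set $L_r:=T-rI$ and
$$
\beta_r(t):=c^\top(L_r^2+tI)^{-1}c,\qquad h_r(t):=(r^2+t)\big[1+b^\top(L_r^2+tI)^{-1}b\big],\qquad e_r:=2r+\beta_r(0).
$$

**Theorem 3 (Gain windows and optimal gains).** Let $b\ne0$ and $\tau_1<r<\tau_2$.

1) The inequality $\gamma>r$ holds iff
$$
2r<e<e_r,\qquad h_r(t)<q<r\big(e-r-b^\top L_r^{-1}b\big), \tag{8}
$$
where $t>0$ is the unique solution of $\beta_r(t)=e-2r$.

2) Gains $k_p\ge0$ and $k_i>0$ with $\gamma>r$ exist iff some $t>0$ satisfies
$$
2r+\beta_r(t)\ge a,\qquad L_r^3+tL_r+cc^\top\succ0. \tag{9}
$$
If $r\le(\tau_1+\tau_2)/2$, this is equivalent to
$$
e_r>a,\qquad 1+c^\top L_r^{-3}c<0. \tag{10}
$$

3) Suppose $r\le(\tau_1+\tau_2)/2$, $e_r\ge a$, and $1+c^\top L_r^{-3}c=0$. Then $r$ is the maximum of $\gamma$ over all gains. It is attained at $e=e_r$ and $q=h_r(0)$.

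The proof, in Appendix C, follows the characteristic roots as $q$ increases from $-\infty$.

Below $\tau_1$, the two expressions bounding $q$ in (8) are alternative lower thresholds [1, Thm. 3]. Above $\tau_1$, they become the two ends of a bounded window, so a large-gain limit cannot detect the acceleration. Since $\gamma\le\tau_2$, the two theorems together determine the supremum of $\gamma$ for every problem with one active constraint.

For $d=1$, part 3) gives
$$
\gamma_{\max}=\tau_1+(\tau_1b^2)^{1/3},\qquad e=3\gamma_{\max}-\tau_1,\qquad q=\gamma_{\max}^3/\tau_1, \tag{11}
$$
provided that this value of $e$ is at least $a$.

### B. A Nearly Flat Tangent Direction

Now let $m$ be arbitrary, and write
$$
T=\operatorname{diag}(\tau,\hat T),\qquad B=\begin{bmatrix}v^\top\\ \hat B\end{bmatrix},\qquad S_0:=A-\hat B^\top\hat T^{-1}\hat B .
$$
We let $\tau\downarrow0$ with $J$, $A$, $\hat B$, $\hat T\succ0$, and $v\ne0$ fixed. Hatted blocks are omitted when $d=1$.

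**Theorem 4 (Square-root acceleration).**

1) Choose any $K_p\succeq0$ with $S:=S_0+R^\top K_pR\succ0$. Choose any diagonal $K_0\succ0$, scaled so that $Q_0:=R^\top K_0R$ satisfies $v^\top Q_0^{-1}v=1$. Put $\chi:=v^\top Q_0^{-1}SQ_0^{-1}v$. Then $K_i=(1+2\sqrt{\chi\tau})K_0$ gives
$$
\gamma\sim\sqrt{\tau/\chi}.
$$

2) Suppose $S_0\succ0$, and put $\vartheta:=v^\top S_0^{-1}v$. If $\tau\le\min\{\vartheta/4,\lambda_{\min}(\hat T)\}$, then all gains satisfy
$$
\gamma<3(2m+1)\sqrt{\vartheta\tau}.
$$

3) If $m=1$ and $S_0\le0$, the supremum over all gains satisfies
$$
\sup\gamma\sim\bigg(\frac{v^2\tau}{1+\|\hat T^{-1}\hat B\|^2}\bigg)^{1/3}.
$$

The proof is in Appendix D. For $K_i=\kappa K_0$, the slow characteristic roots solve
$$
\frac{\chi}{\kappa^2}s^2+\Big(1-\frac1\kappa\Big)s+\tau=O(s^3). \tag{12}
$$
This is the characteristic equation of a heavy-ball flow [15]. Through the coupling $v$, the multiplier loop gives the flat direction inertia. The integral gain sets its friction, and part 1) chooses critical damping to leading order. The gains stay bounded, so a fixed, sufficiently small Euler step gives spectral radius $1-\Theta(\sqrt\tau)$.

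## V. Examples

The following examples are computed in closed form.

### A. The Nonconvex Example of Liu and Hu

The local test problem in [1] has $T=1$, $b=2$, and $a=\sigma=1$. Their theorem covers rates below $1$. For the target $r=2$ and $k_p=5$, condition (8) gives $15<k_i<16$. This agrees with the Routh–Hurwitz test for
$$
p(z-2)=z^3+z^2+(k_i-14)z+16-k_i .
$$
By (11), the optimal margin is $1+\sqrt[3]4\approx2.587$, attained at $k_p\approx5.762$ and $k_i\approx17.322$. The Euler step limit at these gains is about $0.773$.

### B. Convex Programs Attaining the Factor $2m+1$

Let $\bar n:=2m+1$ and $\omega_j:=j\pi/\bar n$. Consider
$$
\min_{x_1,\dots,x_m\le0,\ x_0\in\mathbb R}\ \frac12\Big(x_0+\sqrt2\sum_{j=1}^mx_j\sec\omega_j\Big)^2-\sum_{j=1}^mx_j ,
$$
with $K_p=0$ and $k_{i,j}=\bar n^2\tan^2\omega_j$. The KKT pair is $(0,\mathbf1)$, and $T=1$. By (3),
$$
p(s)=s\prod_{j=1}^m(s^2+k_{i,j})\cdot\Big(1+\frac1s+\sum_{j=1}^m\frac{2s\sec^2\omega_j}{s^2+k_{i,j}}\Big).
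$$
The factor $s\prod_j(s^2+k_{i,j})$ is the odd part of $(s+\bar n)^{\bar n}$, since both are monic with the same zeros. The ratio of the even part to the odd part has residue $1-s^2/\bar n^2$ at each pole $s$. These residues match the displayed partial fractions. Hence $p(s)=(s+\bar n)^{\bar n}$ and $\gamma=2m+1$.

### C. The Role of the Parameter $t$

Take $T=\operatorname{diag}(1,4)$, $b=(12,3)^\top$, $a=0$, $\sigma=1$, and $r=3$. Test (10) fails, because $1+c^\top L_r^{-3}c=19$. However, (9) holds at $t=8$, and $k_p=22$ gives $\gamma>3$ exactly for $238<k_i<246$. The restriction $r\le(\tau_1+\tau_2)/2$ in Theorem 3 therefore cannot be dropped.

## VI. Conclusion

The smallest tangent curvature does not limit the rate of PI multiplier feedback. The true limit is (5): a factor $2m+1$ on convex programs, and a change of order when negative curvature is present. Acceleration comes from tangent–normal coupling and occurs at finite gains. All results concern local asymptotic rates at a regular KKT pair. For several active constraints, the limit is sharp over the problem class, while the exact optimum for an individual problem remains open.

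## Appendix A. Basic Spectral Properties

This appendix proves Proposition 1.

### A.1. Real Modes

For $\lambda>0$, let $\theta_1(\lambda)\le\dots\le\theta_n(\lambda)$ be the eigenvalues of the symmetric matrix
$$
\mathcal H(\lambda):=H_e-\lambda^{-1}J^\top K_iJ .
$$
Its compression to $\ker J$ is $T$. Cauchy interlacing gives $\theta_j\le\tau_j\le\theta_{j+m}$ for $1\le j\le d$. Also $\theta_n\le\|H_e\|$. The continuous function $\theta_{j+m}$ therefore maps the compact interval $[\tau_j,\min\{\tau_{j+m},\|H_e\|\}]$ into itself. Let $\rho_j$ be a fixed point.

If $k$ of the numbers $\rho_j$ equal $\rho$, then $\ker(\mathcal H(\rho)-\rho I)$ has dimension at least $k$. Each nonzero $x$ in this kernel gives an eigenvector $(x,-K_iJx/\rho)$ of $M$ for $\rho$. Thus $\rho$ has multiplicity at least $k$, which proves part 1).

### A.2. Acceleration Criterion

If $Tu=\tau_1u$ and $B^\top u=0$ with $u\ne0$, then $(Uu,0)$ is an eigenvector of $M$ for $\tau_1$ at all gains. Hence $\gamma\le\tau_1$.

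Suppose no such $u$ exists. Choose $K_p$ with $E\succ2\tau_1I$, and let $K_i=\kappa I$. We use the large-gain expansion of [1, Sec. III-D and App. C.2]: as $\kappa\to\infty$, $2m$ eigenvalues of $M$ have imaginary parts of order $\sqrt\kappa$, and their real parts tend to half the eigenvalues of orthogonal compressions of $E$. For large $\kappa$, these eigenvalues are nonreal with real parts above $\tau_1$. The remaining $d$ eigenvalues must be the $\rho_j\ge\tau_1$.

It remains to exclude the eigenvalue $\tau_1$. For large $\kappa$, we have $P:=Q/\tau_1+\tau_1I-E\succ0$. In the basis $[U\ N]$,
$$
\mathcal H(\tau_1)-\tau_1I=\begin{bmatrix}T-\tau_1I&B\\B^\top&-P\end{bmatrix}.
$$
The Schur complement $T-\tau_1I+BP^{-1}B^\top$ is positive definite by hypothesis. Thus $p(-\tau_1)\ne0$ by (3), and $\gamma>\tau_1$. ∎

## Appendix B. The Sharp Rate Limit

This appendix proves Theorem 2.

### B.1. Upper Bound

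Suppose $\gamma\ge r\ge\tau_1$. We show that $r$ satisfies (5). Its first condition follows from $r\le\rho_1\le\tau_{m+1}$.

First let $\ell\ne0$. The matrix $\Sigma(-\ell)$ is the Schur complement of $T-\ell I\succ0$ in $H_e-\ell I\succeq0$, so $\Sigma(-\ell)\succeq0$.

If $\ell<0$, this gives $F(-\ell)\succeq Q$. If $\ell>0$, then $\ell<\tau_1\le\gamma$, so (3) makes $F(s)$ nonsingular on $[-\ell,0]$. Since $F(0)=Q\succ0$, we obtain $0\prec F(-\ell)\preceq Q$. In both cases,
$$
-\frac1\ell\log\frac{\det F(-\ell)}{\det Q}\ge0 .
$$
Let $\lambda_1,\dots,\lambda_{d+2m}$ be the eigenvalues of $M$. Evaluating $p(-\ell)/p(0)$ through (3) now gives
$$
\sum_{i=1}^{d+2m}\Big(-\frac1\ell\Big)\log\Big|1-\frac\ell{\lambda_i}\Big|\ \ge\ \sum_{j=1}^dw(\tau_j).
$$
Let $k$ be the number of indices with $\tau_j<r$. For $j>k$, the eigenvalue $\rho_j$ contributes $w(\rho_j)\le w(\tau_j)$ to the left side. Each of the other $2m+k$ eigenvalues has modulus at least $r$, so it contributes at most $w(r)$ by the triangle inequality. Therefore
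$$
\sum_{j=1}^kw(\tau_j)\le(2m+k)\,w(r),
$$
which is the second condition in (5).

If $H_e\succeq0$, this inequality holds for every negative $\ell$. Letting $\ell\uparrow0$ proves the case $\ell=0$.

### B.2. Two Classical Factorizations

We use the following facts about a real symmetric $m\times m$ matrix $P$ [13], [14].

(a) $P=Z+Z^\top$ for a real $Z$ whose only eigenvalue is $\xi=\operatorname{tr}P/(2m)$.

(b) If $P\succ0$, then $P=GG^\top$ for a real $G$ whose only eigenvalue is $\xi=(\det P)^{1/(2m)}$.

Both follow by induction on $m$. The arithmetic and geometric means of the eigenvalues lie between the extreme eigenvalues. After an orthogonal change of basis, we may therefore write
$$
P=\begin{bmatrix}P_{11}&y^\top\\y&P_1\end{bmatrix},
$$
with $P_{11}=2\xi$ in (a) and $P_{11}=\xi^2$ in (b).

In (a), $P_1$ has trace $2(m-1)\xi$, so $P_1=Z_1+Z_1^\top$ by induction. In (b), $P_1-yy^\top/\xi^2\succ0$ has determinant $\xi^{2(m-1)}$, so it equals $G_1G_1^\top$. Take
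$$
Z=\begin{bmatrix}\xi&0\\y&Z_1\end{bmatrix},\qquad G=\begin{bmatrix}\xi&0\\y/\xi&G_1\end{bmatrix}.
$$

### B.3. Extremal Problems

Let $r\in[\tau_1,\Gamma]$, and define $k$ as in B.1. By (5), $k\le m$, and there are numbers $\delta_1,\dots,\delta_m$ with
$$
\delta_j\ge[w(\tau_j)-w(r)]_+,\qquad \sum_{j=1}^m\delta_j=2m\,w(r).
$$
Define the increasing function $\varphi(x):=(1-\exp(-\ell x))/\ell$, with $\varphi(x):=x$ if $\ell=0$. There is a real matrix $Z$, whose only eigenvalue is $1/r$, such that
$$
Z+Z^\top-\ell ZZ^\top=\operatorname{diag}\big(\varphi(\delta_j)\big). \tag{B.1}
$$
For $\ell=0$, this is (a). Otherwise, apply (b) to $\operatorname{diag}(\exp(-\ell\delta_j))$. The factor $G$ has the single eigenvalue $\exp(-\ell w(r))=1-\ell/r$, and $Z:=(I-G)/\ell$ satisfies (B.1).

Let $D:=\operatorname{diag}(\max\{\tau_j,r\})\in\mathbb R^{d\times d}$. Let $Y\in\mathbb R^{m\times d}$ have entries $Y_{jj}=\sqrt{r/\tau_j-1}$ for $j\le k$ and zeros elsewhere. With $X:=Z^{-1}$ and $C:=XY$, set
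$$
H:=\begin{bmatrix}D&C^\top\\C&X+X^\top\end{bmatrix},\qquad J:=\begin{bmatrix}C&X\end{bmatrix},\qquad K_p:=0,\qquad K_i:=I .
$$

*Tangent spectrum.* The kernel of $J$ consists of the vectors $x=(y,-Yy)$. For these vectors,
$$
x^\top Hx=y^\top Dy,\qquad \|x\|^2=y^\top(I+Y^\top Y)y .
$$
Both matrices are diagonal, and the ratios of their diagonal entries are $\tau_1,\dots,\tau_d$.

*Curvature bound.* The Schur complement of $D-\ell I\succ0$ in $H-\ell I$ equals
$$
X\big[Z+Z^\top-\ell ZZ^\top-Y(D-\ell I)^{-1}Y^\top\big]X^\top .
$$
The matrix $Y(D-\ell I)^{-1}Y^\top$ is diagonal. Its entries vanish for $j>k$, and for $j\le k$ they are
$$
\frac{r/\tau_j-1}{r-\ell}=\varphi\big(w(\tau_j)-w(r)\big)\le\varphi(\delta_j).
$$
Thus (B.1) gives $H\succeq\ell I$.

*Closed-loop spectrum.* Direct multiplication gives
$$
s^2I+sH+J^\top J=
\begin{bmatrix}I&C^\top\\0&sI+X^\top\end{bmatrix}
\begin{bmatrix}s(sI+D)&0\\0&I\end{bmatrix}
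\begin{bmatrix}I&0\\C&sI+X\end{bmatrix}.
$$
By (3), $p(s)=\det(sI+D)\det(sI+X)^2$. The only eigenvalue of $X$ is $r$, so this is (6).

*Bound constraints.* Choose an orthogonal $O$ with $O^\top J^\top JO=\operatorname{diag}(0,K)$, where $K\succ0$ is diagonal. Replace $(H,J,K_i)$ by $(O^\top HO,[0\ \ I],K)$. This preserves the tangent spectrum, the curvature bound, and, by (3), the polynomial $p$. With these new data, the program
$$
\min_{Jx\le0}\ \tfrac12x^\top Hx-\mathbf1^\top Jx
$$
has the strictly complementary KKT pair $(0,\mathbf1)$ and all the required properties. ∎

## Appendix C. Gain Windows

This appendix proves Theorem 3. The matrix $L_r$ is invertible and has exactly one negative eigenvalue. For $m=1$,
$$
F(s)=s^2+es+q-\|b\|^2+c^\top(sI+T)^{-1}c .
$$

### C.1. Root Count

Fix $e$, allow all real $q$, and let $\mathcal N(q)$ count the roots of $p$ with $\operatorname{Re}s>-r$. As $q\to-\infty$, $p/q\to\det(sI+T)$ locally uniformly, so $d$ roots tend to the $-\tau_j$. Scaling $s$ by $\sqrt{|q|}$ shows that the other two are asymptotic to $\pm\sqrt{|q|}$. Hence $\mathcal N(q)=2$ for sufficiently negative $q$.

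On the line $\operatorname{Re}s=-r$, the roots of $p$ are the zeros of $F$. A simple zero moves with velocity $\mathrm ds/\mathrm dq=-1/F'(s)$. For $s=-r+i\sqrt t$ with $t\ge0$,
$$
\begin{aligned}
\operatorname{Re}F&=q+r^2-er-t-\|b\|^2+c^\top L_r(L_r^2+tI)^{-1}c,\\
\operatorname{Im}F&=\sqrt t\,\big[e-2r-\beta_r(t)\big].
\end{aligned} \tag{C.1}
$$
When $e=2r+\beta_r(t)$, the first line simplifies to $q-h_r(t)$.

*Real crossing.* The point $-r$ is a root exactly when $q=q_R:=r(e-r-b^\top L_r^{-1}b)$. Since $F'(-r)=e-e_r$, this root moves right as $q$ increases if $e<e_r$, and left if $e>e_r$.

*Nonreal crossing.* The function $\beta_r$ decreases strictly to zero. A nonreal crossing therefore exists iff $2r<e<e_r$. It occurs only at $q_H:=h_r(t)>0$, where $\beta_r(t)=e-2r$. At this crossing,
$$
\operatorname{Re}F'(s)=2t\,c^\top(L_r^2+tI)^{-2}c>0 ,
$$
so the conjugate pair is simple and moves left as $q$ increases.

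Away from the crossing values, we conclude that
$$
\mathcal N(q)=
\begin{cases}
2+\mathbf1_{\{q>q_R\}},&e\le2r,\\
2+\mathbf1_{\{q>q_R\}}-2\cdot\mathbf1_{\{q>q_H\}},&2r<e<e_r,\\
2-\mathbf1_{\{q>q_R\}},&e>e_r.
\end{cases}
$$
At a crossing value, $\gamma\le r$. Finally, the set $\{(e,q):\gamma>r\}$ is open and has no point with $e>e_r$, so it has none with $e=e_r$. This proves part 1).

### C.2. Feasibility

Subtracting the real parts in (C.1) at the two crossings gives
$$
q_R-q_H=-t\,\Theta(t),\qquad \Theta(t):=1+c^\top(L_r^3+tL_r)^{-1}c .
$$
The matrix $L_r^3+tL_r+cc^\top$ has at least $d-1$ positive eigenvalues. Its determinant is $\Theta(t)\det(L_r^3+tL_r)$, and the last factor is negative. It is therefore positive definite iff $\Theta(t)<0$, that is, iff the window in (8) is nonempty. The restriction $k_p\ge0$ reads $2r+\beta_r(t)\ge a$. This proves (9).

Let $\Delta:=r-\tau_1$. In an eigenbasis of $T$,
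$$
(\Delta^2+t)\,\Theta(t)=\Delta^2+t-\frac{c_1^2}\Delta+\sum_{j\ge2}\frac{c_j^2}{\tau_j-r}\cdot\frac{\Delta^2+t}{(\tau_j-r)^2+t}.
$$
If $r\le(\tau_1+\tau_2)/2$, then $\tau_j-r\ge\Delta$ for $j\ge2$, so this expression increases with $t$. Since $\beta_r$ decreases strictly, (9) implies (10). Conversely, (10) implies (9) for small $t>0$ by continuity. This proves part 2).

### C.3. Attainment

Under the hypotheses of part 3), test (10) fails, so no gains give $\gamma>r$. At $e=e_r$ and $q=h_r(0)$, we have $F(-r)=F'(-r)=0$. Put $z:=s+r$. The identity
$$
(zI+L_r)^{-1}=L_r^{-1}-zL_r^{-2}+z^2L_r^{-2}(zI+L_r)^{-1}
$$
then gives $F=z^2[1+c^\top L_r^{-2}(zI+L_r)^{-1}c]$. Hence
$$
p=z^2\det\!\big(zI+L_r^{-1}(L_r^3+cc^\top)L_r^{-1}\big).
$$
The matrix $L_r^3+cc^\top$ is singular and has at least $d-1$ positive eigenvalues, so it is positive semidefinite. All roots $z$ are therefore real and nonpositive, and $\gamma=r$. ∎

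## Appendix D. A Nearly Flat Direction

This appendix proves Theorem 4. Let $\hat H_e$, $\hat\Sigma$, $\hat F$, and $\hat p$ be the objects of Section II with the flat coordinate deleted. Then $F=\hat F-\frac{s}{s+\tau}vv^\top$, and the matrix determinant lemma gives
$$
p(s)=\hat p(s)\big[\tau+s-s\,v^\top\hat F(s)^{-1}v\big]. \tag{D.1}
$$

### D.1. Accelerating Gains

For $K_i=\kappa K_0$, we have $\hat F(s)=\kappa Q_0+sS+O(s^2)$. Hence, uniformly for $\kappa$ near $1$,
$$
v^\top\hat F(s)^{-1}v=\kappa^{-1}-\chi\kappa^{-2}s+O(s^2).
$$
Since $\hat p(0)>0$, this proves (12).

At $\tau=0$ and $\kappa=1$, zero is a root of $p$ of multiplicity exactly two. By (3) and (D.1), any other root $s$ admits a complex vector $x\ne0$ with
$$
\big(sI+\hat H_e+s^{-1}\operatorname{diag}(0,Q_0-vv^\top)\big)x=0 .
$$
Here $\hat H_e\succ0$ because $S\succ0$, and $Q_0-vv^\top\succeq0$ because $v^\top Q_0^{-1}v=1$. Multiplying by $x^*$ and taking real parts shows that $\operatorname{Re}s<0$.

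For $\kappa=1+2\sqrt{\chi\tau}$ and small $\tau$, all but two roots thus remain uniformly in the open left half-plane. Substitute $s=\sqrt\tau\,\zeta$ in the bracket of (D.1) and divide by $\tau$. The result converges locally uniformly to $(1+\sqrt\chi\,\zeta)^2$. By Hurwitz's theorem, both remaining roots are asymptotic to $-\sqrt{\tau/\chi}$. This proves part 1).

### D.2. Upper Bound for All Gains

Assume $\gamma>0$. For real $s\ge0$, the matrix $\hat\Sigma(s)$ is nondecreasing in $s$ and satisfies $\hat\Sigma(s)\succeq S_0\succ0$. Therefore
$$
\hat F(s)\succeq Q,\qquad \hat F(3s)\succeq\hat F(s)+2sS_0 .
$$
Define
$$
\psi(s):=\frac1{v^\top\hat F(s)^{-1}v}=\min_{v^\top y=1}y^\top\hat F(s)y,\qquad
\phi(s):=1+\frac s\tau\Big(1-\frac1{\psi(s)}\Big).
$$
The minimum formula gives $\psi(3s)\ge\psi(s)+2s/\vartheta$. Equation (D.1) becomes
$$
\frac{p(s)}{p(0)}=\phi(s)\,\frac{\hat p(s)}{\hat p(0)} .
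$$
Stability makes $p(s)>0$ for $s\ge0$. Hence $\phi(s)>0$, which implies $\psi(s)>1-\tau/s$ for $s>0$.

Put $s_0:=\sqrt{\vartheta\tau}$ and $\epsilon:=\sqrt{\tau/\vartheta}\le1/2$. Then $\psi(3s_0)>1-\epsilon+2\epsilon=1+\epsilon$, and so
$$
\phi(3s_0)>1+\frac3{1+\epsilon}\ge3 .
$$
On the other hand, $\hat F(s)\succeq Q$ and (4) give, for $s\ge0$,
$$
\frac{\hat p(s)}{\hat p(0)}\ge\prod_{j=2}^d\Big(1+\frac s{\tau_j}\Big),\qquad
\frac{p(s)}{p(0)}\le\Big(1+\frac s\gamma\Big)^{2m+1}\prod_{j=2}^d\Big(1+\frac s{\tau_j}\Big).
$$
Thus $3<\phi(3s_0)\le\exp\big(3(2m+1)s_0/\gamma\big)$. Since $\log3>1$, part 2) follows.

### D.3. The Cube-Root Case

Let $m=1$ and $S_0\le0$. Take $r=\zeta\tau^{1/3}$ with $\zeta>0$ fixed. For small $\tau$, we have $\tau<r\le(\tau+\tau_2)/2$, so test (10) applies. Its first condition holds because
$$
e_r>\hat B^\top\hat T^{-1}\hat B\ge a .
$$
For the second condition,
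$$
1+c^\top L_r^{-3}c\ \longrightarrow\ 1+\|\hat T^{-1}\hat B\|^2-v^2/\zeta^3 .
$$
For small $\tau$, gains with $\gamma>r$ exist if this limit is negative, and do not exist if it is positive. This proves part 3). ∎
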